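\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rt}{\mathrm t}
\newcommand{\rc}{\mathrm c}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\title{Root-$n$ Treatment Effects with Arbitrary Regressions\\
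on Known Indices: A Two-Thirds Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Root-$n$ inference on a treatment effect usually rests on smoothness or
rate conditions for the propensity score or the outcome regression. We
show that exclusion restrictions can replace these conditions, even when
no moment has an exact second-order correction. Let the two regressions be
arbitrary measurable functions of two known covariate indices. Assume
bounded outcomes, overlap, and a covariate density that is bounded away
from zero and infinity and is either known or sufficiently smooth. Exact
correction is known to require square-summable canonical correlations
between the indices. We prove that summable fourth powers suffice for
root-$n$ estimation, uniformly over all regressions, and that no larger
power does. With control variances bounded below, they also suffice for
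efficient inference from learners that are merely consistent. We then
locate the threshold in terms of dimensions. Take $p$ covariates on a cube,
two continuously differentiable full-rank indices of dimension $m$, and
the effect on the treated in an interior subpopulation. Once $m>p/2$, the
condition for exact correction fails, and linear indices admit no uniformly
consistent estimator. Yet if $m<2p/3$, root-$n$ inference is possible for
almost every rank-preserving quadratic perturbation of the indices. If
$m>2p/3$, uniform root-$n$ estimation is impossible for every pair of
indices, even with a known covariate law. The threshold extends to unequal
dimensions. The case of equality is settled only in examples.
\end{abstract}

\noindent\textbf{Keywords:} curse of dimensionality; exclusion
restrictions; difference-in-differences; second-order bias correction;
minimax rates.

\section{Introduction}

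Estimators of treatment effects adjust for covariates through a propensity
score and an outcome regression. Debiased machine learning reduces the
bias from estimating them to a product of two errors, and higher-order
corrections reduce it further. The usual guarantees require at least one of
the two functions to be simple in a quantitative sense: smooth, sparse, or
learnable at a polynomial rate. With continuous covariates and no
restrictions, no estimator is even uniformly consistent \citep{RR1997}.
Economic knowledge, however, is seldom about smoothness. More often it says
which combinations of the covariates enter an eligibility rule, and which
ones drive the outcome. This paper asks whether knowledge of the second
kind can replace the first.

A result of \citet{ET2026} suggests where to look. In their
difference-in-differences (DiD) model, assignment depends on an index $U$
of the covariates and the untreated trend on an index $V$. For continuously
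distributed indices, they prove that the quadratic bias has an exact
correction of finite variance if and only if the conditional-expectation
operator between $U$ and $V$ is Hilbert--Schmidt. This fails as soon as the
dimensions of two smooth full-rank indices add up to more than the number
of covariates. Every moment then has infinite correction cost. Their
feasible estimator uses H\"older conditions on the regression errors.

We first show that an infinite correction cost need not cost anything
asymptotically. If the singular values of the operator have summable
\emph{fourth} powers, an approximate correction attains the root-$n$ rate
uniformly over all measurable propensity scores and outcome regressions.
The estimator is asymptotically normal whenever the outcome learner is
consistent, however slowly. For the whole treated population, with control
variances bounded below, a version of it attains the efficiency bound. We
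assume known indices, bounded outcomes, and overlap. We also assume a
covariate density that is bounded away from zero and infinity and is, for
example, known or H\"older of order greater than the number of covariates.

Our main result determines how many dimensions the indices may have. Let
$p$ covariates be distributed on a cube, let both indices be continuously
differentiable of full rank $m$, and consider the effect on the treated in
a subpopulation away from the boundary. When $m>p/2$, two linear indices
necessarily share a covariate, and the impossibility result of Robins and
Ritov returns. Nonlinear indices behave differently. If $m<2p/3$, the
fourth-power condition holds after almost every quadratic perturbation that
preserves rank. Conversely, if $m>2p/3$, no estimator converges uniformly
faster than $n^{-(p-m)/m}$, whatever the indices and even if the covariate
law is known. For dimensions $\underline m\le\overline m$, the dividing
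line is $2\overline m+\underline m=2p$.

Budget identities provide an explicit example. Suppose assignment depends
on $r$ wage rates and $k$ unearned incomes, and the trend depends on hours
and on the $k$ resulting total incomes. With uniform covariates and an
interior subpopulation, the minimax rate is exactly
$n^{-\min\{1/2,\,r/(r+k)\}}$. This example also shows that the power four
cannot be increased.

\subsection{Relation to existing results}

The DiD model, the Hilbert--Schmidt criterion, the efficient moment, and the
trade-off between remaining curvature and kernel variance are taken from
\citet[Theorem~7, Propositions~4 and~8]{ET2026}. Their Theorem~9 attains
efficiency under H\"older conditions on the nuisance errors, and it allows
shared covariates. Our positive results do not allow a shared continuous
covariate, and they need no smoothness of any regression. The efficiency
gains from exclusions go back to \citet{Hahn2004}; see also
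\citet{RS2020}.

Higher-order influence functions give minimax rates under H\"older
conditions \citep{Robins2008,Robins2009}. If the outcome regression has no
smoothness, root-$n$ estimation in that theory needs a propensity score
with about half as many derivatives as it has arguments. Structure-agnostic
bounds show that first-order debiasing \citep{DML2018} is rate optimal when
only learning rates are known \citep{BKW2023,JS2025}. \citet{BKDB2024} and
\citet{GYCF2026} improve on it by using smoothness or the complexity of a
learner class. We instead restrict only the arguments of the regressions.

Several ingredients are classical. Expanding around a pilot estimate and
undersmoothing the next term follows \citet{BM1995} and
\citet{Robins2008}, and the use of separate folds follows \citet{NR2018}.
That curvature makes averaging operators regularizing is a theme of harmonic
analysis \citep{CNSW1999}. Our proof uses two other ideas: four-cycle
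counts control singular values \citep{CGW1989}, and such integrals can be
averaged over a family of maps \citep{Kaufman1968}. The resulting notion of
genericity is prevalence \citep{HSY1992}. The lower bound modifies the
random-sign mixtures of \citet{RR1997} by a Gaussian rounding familiar from
Grothendieck's inequality \citep{AN2006}.

Section~\ref{sec:problem} describes the model. Section~\ref{sec:inference}
constructs the estimator, and Section~\ref{sec:threshold} establishes the
threshold. Section~\ref{sec:conclusion} concludes. All proofs are in the
appendices.

\section{The problem: arbitrary regressions and an infinite correction cost}
\label{sec:problem}

We observe $n$ independent copies of $W=(D,Y,X)$, where $D$ is a binary
treatment and $Y$ is the change in the outcome. The indices $U=U(X)$ and
$V=V(X)$ are known measurable maps, and all variables take values in
standard Borel spaces. The exclusion restrictions are
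\begin{equation}
 \PP(D=1\mid X)=e_0(U),\qquad \E[Y\mid D=0,X]=\mu_0(V).
 \label{eq:excl}
\end{equation}
For a known set $\cX_0$, the target is
\[
 \theta_0=\E[Y-\mu_0(V)\mid D=1,\ X\in\cX_0].
\]
Under conditional parallel trends, this is the average effect on the
treated units in $\cX_0$. With $Y$ an outcome level, it is the same effect
under unconfoundedness. Comparison units come from a known set
$\cX_1\supseteq\cX_0$. We call the target \emph{untrimmed} if both sets are
the whole covariate space.

Let $H$ be a known reference probability for $X$, with expectation $\E_H$.
Norms and inner products of functions are those of $L_2(H)$, and
$f_U=\E_H[f\mid U]$. The constants $c,C>0$ may change from line to line.

\begin{assumption}[Model]\label{ass:model}
For known constants $\epsilon\in(0,1/4]$ and $\epsilon_1>0$, the model
consists of all laws such that
(i) \eqref{eq:excl} holds, $|Y|\le1$, and $\epsilon\le e_0\le1-\epsilon$;
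(ii) the density $q_0$ of $X$ relative to $H$ lies in a given class
$\mathcal Q$ of densities with values in $[\epsilon,1/\epsilon]$.
Moreover, (iii) $H(\cX_0)>0$, and $H(\cX_1\mid V)\ge\epsilon_1$ almost
surely on $\cX_0$.
\end{assumption}

\begin{assumption}[Covariate density]\label{ass:density}
There is an estimator $\widehat q$ with values in $[\epsilon/2,2/\epsilon]$
such that, uniformly over $q_0\in\mathcal Q$ and nonrandom $f\in L_2(H)$,
\[
 \E\|\widehat q-q_0\|^2=o(n^{-1/2}),\qquad
 \E\ip{\widehat q-q_0}{f}^2\le C\|f\|^2/n.
\]
\end{assumption}

Assumption~\ref{ass:density} is trivial when $q_0$ is known. It also holds
when $H$ is uniform on $[0,1]^p$ and $\mathcal Q$ lies in a H\"older ball of
order $s>p$ (Lemma~\ref{lem:density}). It concerns only the pooled
covariate density. The functions $e_0$ and $\mu_0$, and hence the covariate
densities of the treated and of the controls, may be nowhere continuous.

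\paragraph{Running example: budget identities.}
Let $X=(R,B,Z)$ be uniform, with wage rates $R\in[0,1]^r$, unearned incomes
$B\in[0,1]^k$, and hours $Z\in[0,1]^{k\times r}$, where $r,k\ge1$.
Eligibility depends on the budget sets, and the untreated trend on hours and
total incomes:
\begin{equation}
 U=(R,B),\qquad V=(Z,\,B+ZR).
 \label{eq:budget}
\end{equation}
The pair $(U,V)$ satisfies $k$ exact identities. Its law is therefore
singular relative to the product of its marginals, and the condition of
\citet{ET2026} for exact correction fails. We take $\cX_0\subset\cX_1$ to be
closed cubes, with $\cX_0$ in the interior of $\cX_1$ and $\cX_1$ in the
interior of the unit cube. The \emph{periodic version} of the example
reduces $B+ZR$ modulo one and uses the untrimmed target.

\section{Approximate correction and inference}
\label{sec:inference}

\subsection{A fourth-power condition}

For a bounded function $f$ of $X$, define an operator from functions of $U$
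to functions of $V$ by
\[
 A_fg=\E_H[f(X)g(U)\mid V],\qquad A=A_{\ind_{\cX_1}}.
\]
For an operator with singular values $\nu_1\ge\nu_2\ge\cdots$, write
$\|\cdot\|_s=(\sum_j\nu_j^s)^{1/s}$, with the value $\infty$ for noncompact
operators. Thus $\|\cdot\|_2$ is the Hilbert--Schmidt norm, which is the
$L_2$ norm of the kernel. For the untrimmed target, the singular values of
$A$ are the canonical correlations of $U$ and $V$, and exact correction
corresponds to $\|A\|_2<\infty$. Our condition is
\begin{equation}
 \|A\|_4<\infty .
 \label{eq:S4}
\end{equation}
The trade-off between remaining bias and kernel size is measured by
\[
 \kappa(t;A)=\inf_K\{\|A-K\|_{\op}+t\|K\|_2\},\qquad t>0.
\]

\begin{lemma}[Matched pairs and domination]\label{lem:S4}
Let $X,X'$ have law $H$, share the same value of $V$, and be independent
given that value. Condition \eqref{eq:S4} holds if and only if the law of
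$(U(X),U(X'))$, restricted to the event $\{X,X'\in\cX_1\}$, has a
square-integrable density relative to $H_U\otimes H_U$. In that case, for
bounded functions that vanish outside $\cX_1$:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item $\|A_f\|_4\le\|f\|_\infty\|A\|_4$;
\item $\|A_{f_j}\|_4\to0$ if $\sup_j\|f_j\|_\infty<\infty$ and $\|f_j\|\to0$;
\item $\kappa(t;A_f)\le2\sqrt t\,\|A_f\|_4$, and $\kappa(t;A_f)=o(\sqrt t)$
as $t\to0$.
\end{enumerate}
\end{lemma}

Exact correction asks that $(U,V)$ have a square-integrable density ratio.
Condition \eqref{eq:S4} asks this only of the assignment indices of two
units matched on $V$. By part (a), the condition survives any bounded
reweighting of the covariates, including an estimated one.

\subsection{Constructing the estimator}

Use the subscripts $\rt$ and $\rc$ for treated and control units. Put
$D_\rt=D$, $D_\rc=1-D$, $e_\rt=e_0$, $e_\rc=1-e_0$, and
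$w_\rt=\ind_{\cX_0}$. Choose a control weight with
$\epsilon\ind_{\cX_1}\le w_\rc\le\epsilon^{-1}\ind_{\cX_1}$; the default is
$w_\rc=\ind_{\cX_1}$. With $\cV=\{v:H(\cX_1\mid V=v)\ge\epsilon_1\}$, define
\[
 g_a=\E_H[w_aq_0e_a\mid V]=A_{w_aq_0}e_a\quad(a=\rt,\rc),
 \qquad b_0=\ind_{\cV}\,g_\rt/g_\rc .
\]
We use the moment that weights controls by these odds given $V$:
\begin{equation}
 \psi(W;b,\mu,\theta)
 =w_\rt D\{Y-\mu(V)-\theta\}-w_\rc(1-D)\,b(V)\{Y-\mu(V)\}.
 \label{eq:moment}
\end{equation}
Write $\psi_0=\psi(W;b_0,\mu_0,\theta_0)$ and $\pi_0=\E[w_\rt D]$. Since
$g_\rt$ vanishes outside $\cV$, we have $g_\rt=b_0g_\rc$. Conditioning on
$V$ then gives
\begin{equation}
 \E[\psi(W;b,\mu,\theta_0)]=\ip{g_\rc(\mu-\mu_0)}{b-b_0}.
 \label{eq:bias}
\end{equation}
The error in $\mu$ can be arbitrary, so the estimate of $b_0$ must be nearly
unbiased. Split the sample into five folds $I_1,\ldots,I_5$ whose sizes
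differ by at most one.

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{Outcome regression.} On $I_1$, fit any $\widehat\mu(V)$ with
values in $[-1,1]$.
\item \emph{Kernels.} On $I_2$, compute $\widehat q$ and
$\widehat A_a=A_{w_a\widehat q}$. For $t\in\{n^{-1/2},n^{-1}\}$, choose
measurably a kernel $K_{a,t}$ that attains $\kappa(t;\widehat A_a)$ within a
factor of two. For a fold $I$, let
\begin{equation}
 \overline g_{a,t,I}(v)=\frac1{|I|}\sum_{j\in I}
 \frac{K_{a,t}(v,U_j)\,D_{a,j}}{\widehat q_U(U_j)} .
 \label{eq:average}
\end{equation}
\item \emph{Pilot odds.} Let $\widehat g_a$ be
$\overline g_{a,n^{-1/2},I_3}$, clipped to $[0,4\epsilon^{-4}]$ for $a=\rt$
and to $[\epsilon_1\epsilon^5/4,\,4\epsilon^{-4}]$ for $a=\rc$. Put
$\widehat b=\widehat g_\rt/\widehat g_\rc$.
\item \emph{Correction.} With $\widetilde g_a=\overline g_{a,1/n,I_4}$, put
$\widetilde b=\ind_{\cV}\{\widehat b
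+(\widetilde g_\rt-\widehat b\,\widetilde g_\rc)/\widehat g_\rc\}$.
\item \emph{Evaluation.} Evaluate
$\psi(W_i;\widetilde b,\widehat\mu,\theta)$ for $i\in I_5$.
\end{enumerate}
Repeat these steps for the five cyclic rotations of the folds. The estimator
$\widehat\theta$ sets the average of the $n$ evaluated moments to zero, with
$\widehat\theta=0$ if $\Pn(w_\rt D)=0$. It is a first-order estimator with a
pairwise correction over $I_5\times I_4$. The kernels are tuned on the
covariates alone.

\subsection{Inference without rate conditions}

Let $\widehat\kappa(t)$ be the maximum of $\kappa(t;\widehat A_a)$ over $a$
and the rotations. Let $r_n$ be the maximum of $\|\widehat\mu-\mu_0\|$ over
the rotations.

\begin{theorem}[Root-$n$ inference with arbitrary regressions]
\label{thm:inference}
Under Assumptions~\ref{ass:model} and~\ref{ass:density}, uniformly over the
model,
\begin{equation}
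 \widehat\theta-\theta_0=\frac{\Pn\psi_0}{\pi_0}
 +O_p\Bigl\{\widehat\kappa(n^{-1})+\widehat\kappa(n^{-1/2})^2
 +\frac{r_n}{\sqrt n}\Bigr\}+o_p(n^{-1/2}).
 \label{eq:expansion}
\end{equation}
If \eqref{eq:S4} also holds, then:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item $\widehat\theta-\theta_0=O_p(n^{-1/2})$ uniformly over the model, for
every learner, including $\widehat\mu=0$.
\item At any law with $r_n\to_p0$,
$\sqrt n(\widehat\theta-\theta_0)\Rightarrow N(0,\E[\psi_0^2]/\pi_0^2)$. The
sample second moment of the fitted moments, divided by
$\{\Pn(w_\rt D)\}^2$, estimates this variance consistently.
\end{enumerate}
\end{theorem}

For Euclidean covariates, nearest-neighbor regression is consistent at every
law \citep{Stone1977}. With that learner, part (b) holds at every law in the
model.

To see why the power is four, keep the first $d$ singular directions. The
remaining bias is of order $\nu_{d+1}$. A projection correction in $d$
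directions would add variance of order $d/n^2$. Here the treatment noise
passes through the operator along with the signal, and the added variance
is only of order $n^{-2}\sum_{j\le d}\nu_j^2$. If $\nu_j\asymp j^{-1/4}$,
one can therefore correct $n^2$ directions at a variance of order $1/n$.
The same decay lets the pilot odds converge at the rate $n^{-1/4}$, although
nothing is assumed about learning $e_0$. This controls the nonlinearity of
the ratio $b_0$.

The efficiency gains from the exclusions can be kept as well. Let
$\sigma_0^2(X)=\Var(Y\mid D=0,X)$ and
$\tau_0(X)=\E[Y\mid D=1,X]-\mu_0(V)$. Given estimates $\widehat e(U)$,
$\widehat\tau(X)$, and $\widehat\sigma^2(X)\in[\epsilon,1]$ trained on
$I_1$, take $w_\rc=1/\widehat\sigma^2$ and add to \eqref{eq:moment} the term
\begin{equation}
 \{D-\widehat e(U)\}
 \bigl\{(\widehat q\,\widehat\tau)_U/\widehat q_U-\widehat\tau(X)\bigr\}.
 \label{eq:extra}
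\end{equation}

\begin{corollary}[Efficiency]\label{cor:efficiency}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:density} and condition
\eqref{eq:S4} hold for the untrimmed target, and $\sigma_0^2\ge\epsilon$. If
$\widehat\mu,\widehat e,\widehat\tau,\widehat\sigma^2$ are uniformly bounded
and consistent in $L_2(H)$, the modified estimator is asymptotically linear.
Its influence function is the efficient one, $\phi_{E,0}$, of
\citet[Appendix~C.2]{ET2026}.
\end{corollary}

\section{The two-thirds threshold}
\label{sec:threshold}

\begin{assumption}[Smooth indices]\label{ass:smooth}
$H$ is uniform on $[0,1]^p$. The indices take values in $\R^{m_U}$ and
$\R^{m_V}$, with $m_U,m_V\ge1$. They are continuously differentiable, with
Jacobians of full row rank, on a neighborhood of the cube. The set $\cX_0$
is compact with positive volume, and $\cX_1$ is a compact neighborhood of
$\cX_0$ inside $(0,1)^p$.
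\end{assumption}

This implies Assumption~\ref{ass:model}(iii) for some $\epsilon_1>0$
(Appendix~\ref{app:threshold}). Let $\underline m\le\overline m$ be the
ordered index dimensions, and put
\[
 k=m_U+m_V-p,\qquad r=p-\overline m,\qquad\text{so that }\underline m=r+k.
\]
Each regression excludes at least $r$ directions. When $k\ge1$, the law of
$(U,V)$ is singular and $\|A\|_2=\infty$. The notation agrees with that of
the running example.

\subsection{Possibility for almost every pair of indices}

\begin{theorem}[Below the threshold]\label{thm:generic}
Suppose $k<r$, that is, $2\overline m+\underline m<2p$. Fix continuously
differentiable maps $U_*,V_*$. Form $U,V$ by adding to each of their
$m_U+m_V$ coordinates its own polynomial $l'x+\frac12x'Mx$, with $M$
symmetric. Then \eqref{eq:S4} holds for Lebesgue-almost every choice of
coefficients for which Assumption~\ref{ass:smooth} holds. For these indices,
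Theorem~\ref{thm:inference}(a) and (b) apply under
Assumptions~\ref{ass:model} and~\ref{ass:density}.
\end{theorem}

If $U_*$ and $V_*$ have full rank, all small perturbations preserve it. They
may, for instance, be two overlapping lists of covariates. The constants in
the resulting error bound depend on the perturbation.

The proof counts four-cycles: quadruples of covariate values in which
consecutive points agree alternately on $U$ and on $V$. For linear indices
with $k\ge1$, parallelograms make the normalized count infinite. A quadratic
term opens a parallelogram with sides $s$ and $t$ by an amount of order
$|s||t|$. This is enough to make the count finite when $k<r$.

\subsection{Impossibility for every pair of indices}

We say that the minimax error is at least of order $a_n$ if, for some $c>0$
and all large $n$,
\[
 \inf_{\widehat\theta}\ \sup_P\
 P\{|\widehat\theta-\theta_0|\ge ca_n\}\ge1/4.
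\]
The infimum is over all estimators, and the supremum is over the model.

\begin{theorem}[Above the threshold]\label{thm:lower}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:smooth} hold. The following
statements hold even if $\mathcal Q$ contains a single density.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item If $k>r$, that is, $2\overline m+\underline m>2p$, the minimax error
is at least of order $n^{-r/(r+k)}$. Uniform root-$n$ estimation is
therefore impossible.
\item If $k\ge1$ and both indices are linear, the minimax error is at least
of order one.
\end{enumerate}
\end{theorem}

Part (b) is the obstruction of \citet{RR1997}, included for comparison. In
part (a), the indices need not share any covariate. Instead, one index
narrows the other down to a list of $N\asymp n^{2r/(r+k)}$ cells, each so
small that the sample almost never contains two units from one cell. We let
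one regression vary independently across cells, and let the other respond to
the normalized sum over the list. This creates confounding of order
$N^{-1/2}$ that the data cannot reveal.

\paragraph{Example: budget identities, cont.}
For every $k>r\ge1$, the exponent in Theorem~\ref{thm:lower}(a) is attained.

\begin{proposition}[Exact rates]\label{prop:budget}
In the running example and in its periodic version,
$\kappa(t;A)\le Ct^{r/(r+k)}$ for $t\le1$, and $\|A\|_s<\infty$ for
$s>2(r+k)/r$. Under Assumption~\ref{ass:model} with the known uniform
covariate law, the minimax error is at least of order
$n^{-\min\{1/2,\,r/(r+k)\}}$, and $\widehat\theta$ attains this rate
uniformly.
\end{proposition}

For $k<r$, condition \eqref{eq:S4} holds. The periodic version is then a
singular law to which Corollary~\ref{cor:efficiency} applies. For $k=r$, the
example attains the root-$n$ rate on the threshold itself. Taking $k=r+1$
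with $r$ large gives the following.

\begin{corollary}[The power four is sharp]\label{cor:sharp}
For every $s>4$, there is a model satisfying Assumption~\ref{ass:model},
with a known covariate law and an untrimmed target, in which
$\|A\|_s<\infty$ and no estimator is uniformly root-$n$ consistent.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

With known indices and a known or smooth covariate density, root-$n$
inference does not need smooth regressions or an exact second-order
correction. Summable fourth powers of the canonical correlations are enough.
For smooth indices of equal dimension and interior subpopulations, exact
correction stops at one half of the covariate dimension, whereas root-$n$
inference generically continues up to two thirds. We have not settled
generic indices on the threshold, their exact rates above it, or targets
that reach the boundary of the cube. We have also not studied how to compute
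the kernels efficiently.

\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Proofs for Section~\ref{sec:inference}}

\begin{lemma}[H\"older densities]\label{lem:density}
Assumption~\ref{ass:density} holds if $H$ is uniform on $[0,1]^p$ and the
class $\mathcal Q$ of Assumption~\ref{ass:model} lies in a H\"older ball of
order $s>p$.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto piecewise polynomials of degree at most $s$ on a grid
of side $h\asymp n^{-1/(2s)}$. This space has dimension
$J\asymp h^{-p}=o(\sqrt n)$, and $\|q_0-\Pi q_0\|_\infty\le Cn^{-1/2}$. The
projection density estimator $\widetilde q$ satisfies
$\E\|\widetilde q-q_0\|^2\le CJ/n$ and
\[
 \ip{\widetilde q-q_0}{f}=(\Pn-\E)\Pi f-\ip{q_0-\Pi q_0}{f}.
\]
Thus $\widetilde q$ obeys both bounds. By Bernstein's inequality in each
cell, $\|\widetilde q-q_0\|_\infty>\epsilon/2$ has probability at most
$CJe^{-cn/J}$. Clipping to $[\epsilon/2,2/\epsilon]$ therefore preserves the
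bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:S4}]
Write $U'=U(X')$. Conditional independence gives
\[
 \ip{A_fg}{A_f\widetilde g}=\E[f(X)f(X')g(U)\widetilde g(U')].
\]
So $A_f^*A_f$ is represented by the signed measure $\lambda_f$, the image of
$f(X)f(X')\,d\PP$ under $(U,U')$. Also $\|A_f\|_4^2=\|A_f^*A_f\|_2$. This is
finite exactly when $\lambda_f$ has a density
$\Lambda_f\in L_2(H_U\otimes H_U)$, and it then equals $\|\Lambda_f\|$.
Taking $f=\ind_{\cX_1}$ proves the equivalence. Call the corresponding
density $\Lambda$.

Since $|\lambda_f|\le\|f\|_\infty^2\lambda_{\ind_{\cX_1}}$, we have
$|\Lambda_f|\le\|f\|_\infty^2\Lambda$, which proves (a). In (b), the $L_1$
norm of $\Lambda_{f_j}$ is at most $\|f_j\|^2\to0$. Domination by a multiple
of $\Lambda$ upgrades this to convergence in $L_2$.

For (c), let $K$ keep the singular values of $A_f$ that exceed $u$. Then
$\|A_f-K\|_{\op}\le u$ and $\|K\|_2\le\|A_f\|_4^2/u$. Take
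$u=\sqrt t\,\|A_f\|_4$. This bound holds for any operator. Finally,
$\kappa(t;\cdot)$ is subadditive and is $O(t)$ on finite-rank operators,
which are dense for $\|\cdot\|_4$. Hence $\kappa(t;A_f)=o(\sqrt t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inference}]
Fix one rotation. The constants below do not depend on the law or on the
choice of $w_\rc$. Put $\Delta=\widehat q-q_0$ and
\[
 q^\dagger=\frac{\widehat q\,q_{0,U}}{\widehat q_U},\qquad
 g_a^\dagger=\E_H[w_aq^\dagger e_a\mid V]
 =\widehat A_a\Bigl(\frac{e_aq_{0,U}}{\widehat q_U}\Bigr),\qquad
 b^\dagger=\ind_{\cV}\frac{g_\rt^\dagger}{g_\rc^\dagger}.
\]
Since $\epsilon^3/4\le q^\dagger\le4\epsilon^{-3}$, each $g_a^\dagger$ lies
in its clipping interval on $\cV$. Let $f=g_\rc(\widehat\mu-\mu_0)$. This
function is bounded and has norm at most $Cr_n$.

\emph{Step 1: the kernel averages.}
Given $I_1$ and $I_2$, the average \eqref{eq:average} has mean
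$K_{a,t}(e_aq_{0,U}/\widehat q_U)$, which is within $C\widehat\kappa(t)$ of
$g_a^\dagger$ in norm. Its integrated variance is at most
$C\|K_{a,t}\|_2^2/n\le C\widehat\kappa(t)^2/(nt^2)$. Therefore
\begin{equation}
 \|\ind_{\cV}(\widehat g_a-g_a^\dagger)\|=O_p\{\widehat\kappa(n^{-1/2})\},
 \qquad
 \|\widetilde g_a-g_a^\dagger\|=O_p\{\sqrt n\,\widehat\kappa(n^{-1})\}.
 \label{eq:L2}
\end{equation}
Next, $\kappa(t;\widehat A_a)\le\|\widehat A_a\|_{\op}\le C$, so
$\|K_{a,t}\|_{\op}\le C$. Let $F(V)$ be determined by the first three folds.
Then $\ip F{\widetilde g_a}$ is the average over $I_4$ of
$(K_{a,1/n}^*F)(U_j)D_{a,j}/\widehat q_U(U_j)$, and its conditional variance
is at most $C\|F\|^2/n$. Hence
\begin{equation}
 \ip F{\widetilde g_a-g_a^\dagger}
 =O_p\bigl[\|F\|\{\widehat\kappa(n^{-1})+n^{-1/2}\}\bigr].
 \label{eq:weak}
\end{equation}

\emph{Step 2: the corrected odds.}
On $\cV$, direct algebra gives
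\[
 \widetilde b-b^\dagger
 =\frac{(b^\dagger-\widehat b)(g_\rc^\dagger-\widehat g_\rc)}{\widehat g_\rc}
 +\frac{(\widetilde g_\rt-g_\rt^\dagger)
   -\widehat b\,(\widetilde g_\rc-g_\rc^\dagger)}{\widehat g_\rc},
\]
and both $\widetilde b$ and $b^\dagger$ vanish elsewhere. Clipping gives
$|b^\dagger-\widehat b|\le C\sum_a|g_a^\dagger-\widehat g_a|$ on $\cV$. Apply
\eqref{eq:L2} and Cauchy--Schwarz to the first fraction. Apply
\eqref{eq:weak} to the second, with $F=\ind_{\cV}f/\widehat g_\rc$ and
$F=\ind_{\cV}f\,\widehat b/\widehat g_\rc$. This gives
\[
 \ip f{\widetilde b-b^\dagger}
 =O_p\{\widehat\kappa(n^{-1/2})^2+\widehat\kappa(n^{-1})+r_nn^{-1/2}\}.
\]
Since $\widehat\kappa(n^{-1/2})\le\sqrt n\,\widehat\kappa(n^{-1})$, we also
have $\|\widetilde b-b^\dagger\|=O_p\{\sqrt n\,\widehat\kappa(n^{-1})\}$.

\emph{Step 3: the estimated density.}
Let $L\Delta=\Delta-q_0\Delta_U/q_{0,U}$, so that $L$ is a bounded nonrandom
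operator. Then $q^\dagger-q_0=(q_{0,U}/\widehat q_U)L\Delta$. This has norm
at most $C\|\Delta\|$, and it differs from $L\Delta$ by at most
$C\|\Delta\|^2$ in $L_1(H)$. Put $\chi=w_\rt e_\rt-b_0w_\rc e_\rc$, which is
bounded and vanishes when $V\notin\cV$. Because $\E_H[\chi q_0\mid V]=0$, on
$\cV$ we have
\[
 g_\rc(b^\dagger-b_0)
 =\frac{g_\rc}{g_\rc^\dagger}\,\E_H[\chi(q^\dagger-q_0)\mid V],
 \qquad
 \Bigl|\frac{g_\rc}{g_\rc^\dagger}-1\Bigr|
 \le C\,\E_H[\,|q^\dagger-q_0|\mid V].
\]
Thus $\|b^\dagger-b_0\|\le C\|\Delta\|$, and
\[
 \ip f{b^\dagger-b_0}
 =\ip{L^*\{(\widehat\mu-\mu_0)\chi\}}{\Delta}+O(\|\Delta\|^2)
 =O_p(r_nn^{-1/2})+o_p(n^{-1/2}).
\]
The last equality uses Assumption~\ref{ass:density} conditionally on $I_1$.

\emph{Step 4: the evaluation fold.}
Given the first four folds, the fitted moment at $\theta_0$ has mean
$\ip f{\widetilde b-b_0}$ by \eqref{eq:bias}. Steps 2 and 3 bound this mean.
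They also give
\begin{equation}
 \|\psi(\cdot;\widetilde b,\widehat\mu,\theta_0)-\psi_0\|_{L_2(P)}
 \le C(r_n+\|\widetilde b-b_0\|)
 =O_p\{r_n+\sqrt n\,\widehat\kappa(n^{-1})\}+o_p(1).
 \label{eq:momentL2}
\end{equation}
By Chebyshev's inequality, the centered average of this difference over
$I_5$ is of order $n^{-1/2}$ times \eqref{eq:momentL2}. Sum over the
rotations and divide by $\Pn(w_\rt D)=\pi_0+O_p(n^{-1/2})$, where
$\pi_0\ge\epsilon^2H(\cX_0)$. This proves \eqref{eq:expansion}.

\emph{Step 5: the fourth-power condition.}
Lemma~\ref{lem:S4}(a) and (c) give $\widehat\kappa(t)\le C\sqrt t$. Since
$r_n\le2$ and $\psi_0$ is bounded and centered, (a) follows. At a fixed law,
Lemma~\ref{lem:S4}(b) and (c) give, for $t=n^{-1/2}$ and $t=n^{-1}$,
\[
 \kappa(t;\widehat A_a)\le\kappa(t;A_{w_aq_0})
 +2\sqrt t\,\|\widehat A_a-A_{w_aq_0}\|_4=o_p(\sqrt t).
\]
If $r_n\to_p0$, the remainder in \eqref{eq:expansion} is therefore
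$o_p(n^{-1/2})$, and \eqref{eq:momentL2} is $o_p(1)$. The first fact gives
the normal limit. The second, with $\widehat\theta\to_p\theta_0$, gives
consistency of the variance estimator.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:efficiency}]
Steps 1--4 apply conditionally on $I_1$ with $w_\rc=\widehat\sigma^{-2}$.
Step 5 applies with the limit operator $A_{\sigma_0^{-2}q_0}$, because
$\widehat\sigma^{-2}\widehat q$ is bounded and converges in $L_2(H)$ in
probability. The moment $\psi_0$ formed with the weight
$\widehat\sigma^{-2}$ has conditional mean zero. It converges in $L_2(P)$ to
the one formed with $\sigma_0^{-2}$, so the latter may replace it.

Let $\overline\tau=(q_0\widehat\tau)_U/q_{0,U}$. The conditional mean of
\eqref{eq:extra} is
\[
 \E_H\Bigl[\frac{q_{0,U}}{\widehat q_U}
 (e_0-\widehat e)(\widehat\tau-\overline\tau)\Delta\Bigr]
 =\ip{(e_0-\widehat e)(\widehat\tau-\overline\tau)}{\Delta}
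 +O(\|\Delta\|^2)=o_p(n^{-1/2}).
\]
The term itself converges in $L_2(P)$ to
$(D-e_0)\{\E[\tau_0\mid U]-\tau_0\}$. Hence $\pi_0$ times the influence
function is
\[
 D(Y-\mu_0-\theta_0)
 -\frac{(1-D)(Y-\mu_0)}{\sigma_0^2}\,
  \frac{\E[D\mid V]}{\E[(1-D)\sigma_0^{-2}\mid V]}
 +(D-e_0)\{\E[\tau_0\mid U]-\tau_0\}.
\]
The covariate law of the controls has density proportional to
$\{1-e_0(U)\}q_0$. Writing the conditional expectations under that law gives
the expression for $\pi_0\phi_{E,0}$ in \citet{ET2026}.
\end{proof}

\section{Proofs for Section~\ref{sec:threshold}}
\label{app:threshold}

Under Assumption~\ref{ass:smooth}, the implicit function theorem covers the
cube by finitely many $C^1$ charts in which a given index, of dimension $m$
say, is a coordinate projection. This has two consequences.
\begin{enumerate}[label=(G\arabic*),leftmargin=*,itemsep=1pt]
\item Under $H$, the index has a bounded Lebesgue density. If a compact set
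$E$ lies in the interior of $E'\subseteq[0,1]^p$, the part of this density
contributed by $E'$ is bounded below on the image of $E$.
\item For $h\le1$, the preimage in $[0,1]^p$ of a cube of side $h$ is covered
by $Ch^{m-p}$ balls of radius $h$.
\end{enumerate}
Property (G1), with $E=\cX_0$ and $E'=\cX_1$, gives
Assumption~\ref{ass:model}(iii).

\subsection{Counting four-cycles}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
If $r=0$, then $k=\underline m\ge1$. So $k<r$ implies $r\ge1$ whenever
Assumption~\ref{ass:smooth} can hold.

\emph{Step 1: reduction to a count.}
For indices satisfying Assumption~\ref{ass:smooth}, define
$T:L_2(\R^{m_U})\to L_2(\R^{m_V})$ by
\[
 \int(Tg)\,\widetilde g=\int_{\cX_1}g(U(x))\,\widetilde g(V(x))\,dx.
\]
By (G1), $T$ is bounded, and the index densities are bounded below on the
images of $\cX_1$. Hence $\|A\|_4\le C\|T\|_4$.

Let $T_h$ be the compression of $T$ to functions that are constant on dyadic
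cubes of side $h$. In the bases of normalized indicators, its entry for the
cubes $(E,F)$ is $h^{-(m_U+m_V)/2}$ times the volume of
$\{x\in\cX_1:U(x)\in E,\,V(x)\in F\}$. Expanding the trace of
$(T_h^*T_h)^2$ gives $\|T_h\|_4^4\le N_h$. Here $N_h$ is $h^{-2(m_U+m_V)}$
times the volume of the quadruples in $([0,1]^p)^4$ for which every
coordinate of
\[
 U(x_1)-U(x_2),\quad U(x_4)-U(x_3),\quad
 V(x_1)-V(x_4),\quad V(x_2)-V(x_3)
\]
is at most $h$ in absolute value. As $h\to0$, $T_h^*T_h\to T^*T$ strongly.
Fatou's lemma in an orthonormal basis gives $\|T\|_4^4\le\liminf_hN_h$.

The count $N_h$ is defined for all coefficient values. Draw the coefficients
as independent standard normals, a law equivalent to Lebesgue measure. By
Fatou's lemma again, it suffices to show that $\sup_h\E N_h<\infty$.

\emph{Step 2: the probability of a cycle.}
Make the invertible linear change of variables
\[
 x_1=x+s+t+z,\quad x_2=x-s+t-z,\quad
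 x_3=x-s-t+z,\quad x_4=x+s-t-z .
\]
All of $x,s,t,z$ range over bounded sets. For one perturbing polynomial $Q$,
put $l_x=l+Mx$ and $y_\pm=s\pm z$. Then
\[
 Q(x_1)-Q(x_2)=2y_+'(l_x+Mt),\qquad Q(x_4)-Q(x_3)=2y_-'(l_x-Mt).
\]
The covariance of $(l_x,M)$ is bounded below, uniformly in $x$. Also
$y'Mt$ is the Frobenius product of $M$ with $(yt'+ty')/2$, whose squared
norm is at least $|y|^2|t|^2/2$. So the covariance of $(l_x,Mt)$ dominates
$c\operatorname{diag}(I,|t|^2I)$. The covariance determinant of the two
differences is therefore at least a constant times
\[
 (1+|t|^2)^2|y_+|^2|y_-|^2-(1-|t|^2)^2(y_+'y_-)^2 .
\]
This expression is at least $4|t|^2|y_+|^2|y_-|^2$. It is also at least
$|y_+|^2|y_-|^2-(y_+'y_-)^2=4|z|^2|s_\perp|^2$, where $s_\perp$ is the
component of $s$ orthogonal to $z$. The joint density of the two differences
is thus bounded by $C/\mathcal D(s,t,z)$, where
\[
 \mathcal D(s,t,z)=\max\{|z||s_\perp|,\ |t||s+z||s-z|\}.
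\]
The base map $U_*$ only shifts this density. For $V$, the same calculation
holds with $s$ and $t$ exchanged. The coordinates are perturbed
independently, so
\begin{equation}
 \E N_h\le C\iiint
 \mathcal D(s,t,z)^{-m_U}\,\mathcal D(t,s,z)^{-m_V}\,ds\,dt\,dz,
 \label{eq:cycle}
\end{equation}
with the integral taken over a bounded set.

\emph{Step 3: the integral is finite.}
Define $\alpha$ by $2\alpha=\max\{k,0\}+1/2$. Then $k<2\alpha<r$ and
$0<\alpha<\underline m$. A maximum exceeds any weighted geometric mean, so
\[
 \mathcal D(s,t,z)^{-m_U}
 \le(|z||s_\perp|)^{-(m_U-\alpha)}(|t||s+z||s-z|)^{-\alpha},
\]
and likewise for $V$. The integrand in \eqref{eq:cycle} is therefore at most
\[
 |z|^{-(m_U+m_V-2\alpha)}F_{m_U}(s,z)F_{m_V}(t,z),\qquad
 F_m(s,z)=|s_\perp|^{-(m-\alpha)}(|s||s+z||s-z|)^{-\alpha}.
\]
The last factor of $F_m$ is at most $\sum_{u\in\{0,z,-z\}}|s-u|^{-3\alpha}$.
Translation by $u$ leaves $s_\perp$ unchanged. Hence, uniformly in $z$,
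\[
 \int F_m(s,z)\,ds
 \le3\int_{|s|\le C}|s_\perp|^{-(m-\alpha)}|s|^{-3\alpha}\,ds .
\]
Use polar coordinates, with $m\in\{m_U,m_V\}$. The angular integral
converges because $m-\alpha<p-1$. The radial integral converges because
$m+2\alpha<m+r\le p$. Finally, the integral in $z$ converges because
$m_U+m_V-2\alpha=p+k-2\alpha<p$.
\end{proof}

\subsection{Hidden confounding through lists}

We use the inequality of \citet{Gebelein1941}. If $(S,S')$ is bivariate
normal with correlation $\rho$ and $g(S)$ is square integrable and centered,
then $\E\{\E[g(S)\mid S']^2\}\le\rho^2\E[g(S)^2]$. When $S'$ is a vector
jointly normal with $S$, the same bound holds with the multiple correlation,
by conditioning on $\E[S\mid S']$.

\begin{lemma}[Lists]\label{lem:lists}
Suppose Assumption~\ref{ass:model} holds, and fix $q_0\in\mathcal Q$. Let a
label $\ell(X)$ from a finite set be a function of one index. Let a list
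$\cL(X)$ of exactly $N$ labels be a function of the other. Suppose
$\ell(X)\in\cL(X)$, $2\le N\le n$, and, for every label $j$,
\begin{equation}
 \PP\{\ell(X)=j\}\le\eta/n^2,\qquad \PP\{j\in\cL(X)\}\le\eta N/n^2 .
 \label{eq:lists}
\end{equation}
There are $\eta_0,c>0$, depending only on $\PP(X\in\cX_0)$, such that if
$\eta\le\eta_0$, every estimator satisfies
$\sup_PP\{|\widehat\theta-\theta_0|\ge cN^{-1/2}\}\ge1/4$.
\end{lemma}

\begin{proof}
\emph{Step 1: the priors.}
Let $\delta=N^{-1/2}$. Attach independent standard normals $\zeta_j$ to the
labels, and put
\[
 G(x)=\delta\sum_{j\in\cL(x)}\zeta_j,\qquad \zeta(x)=\zeta_{\ell(x)} .
\]
At each $x$ we have $G=S+\delta\zeta$, where $S\sim N(0,1-\delta^2)$ is
independent of $\zeta$. Set $Y=0$ for treated units, and let $Y=\pm1$ with
mean $\mu$ for controls. In this step, expectations are over the prior at a
fixed $x$.

\emph{Case A: the label is a function of $V$.}
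Under both priors, $e=\frac14+\frac12\Phi(G)$, where $\Phi$ is the standard
normal distribution function. Under the first, $\mu=0$. Under the second,
\[
 \mu=\tfrac14\sgn\zeta+\beta,\qquad
 \beta=\tfrac12\E[e\sgn\zeta]=\frac{\arcsin(\delta/\sqrt2)}{4\pi}.
\]
Since $\E e=1/2$, this choice gives $\E[(1-e)\mu]=0$.

\emph{Case B: the label is a function of $U$.}
The two priors are indexed by a sign:
\[
 e=\tfrac12\pm\tfrac14\sgn\zeta,\qquad
 \mu=\tfrac14\operatorname{Im}\frac{\exp(\mathrm iG)}{z_\pm},\qquad
 z_\pm=\E[\exp(\mathrm i\delta\zeta)(1\mp\tfrac12\sgn\zeta)].
\]
Here $z_\pm=\exp(-\delta^2/2)\mp\frac{\mathrm i}2\E\sin(\delta|\zeta|)$. The
bound $\sin u\ge u-u^3/6$ for $u\ge0$ gives $\pm\E\mu\ge c\delta$. For both
signs,
\begin{equation}
 \E[1-e\mid S]=\tfrac12,\qquad \E[(1-e)\mu\mid S]=\tfrac18\sin S .
 \label{eq:caseB}
\end{equation}

Under all four priors, the exclusions hold, $1/4\le e\le3/4$, $|\mu|\le1/2$,
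and $\E[e\mu]=\E\mu$.

\emph{Step 2: the targets are separated.}
The target is $-J/\int_{\cX_0}eq_0\,dH$, where
$J=\int_{\cX_0}e\mu q_0\,dH$ has prior mean $\PP(X\in\cX_0)\,\E\mu$. For
independent covariates $X_i,X_j$, let
$\Gamma_{ij}=|\cL(X_i)\cap\cL(X_j)|/N\le1$. By \eqref{eq:lists},
\begin{equation}
 \PP\{\ell(X_j)\in\cL(X_i)\}\le\eta N/n^2,\qquad
 \E\Gamma_{ij}\le\eta N/n^2 .
 \label{eq:overlap}
\end{equation}
Suppose neither label belongs to the other list. Then $\zeta(X_i)$,
$\zeta(X_j)$, and the pair $(S(X_i),S(X_j))$ are independent, and that pair
has correlation at most $2\Gamma_{ij}$. By Gebelein's inequality, the prior
covariance of $e\mu$ at the two points is at most $2\Gamma_{ij}$. In all
other cases it is at most one. Hence
$\Var J\le4\eta N/n^2\le4\eta\delta^2$, using $N\le n$. By Chebyshev's
inequality, the two priors place the target in two sets at distance
$c\delta$ from each other, except on events of probability $C\eta$.

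\emph{Step 3: decoupling.}
Condition on $X_1,\ldots,X_n$, whose law is the same under both priors. The
$n$ labels are distinct except with probability $\eta$, and we assume that
they are. In the sum $G(X_i)$, replace each term $\zeta(X_j)$ with $j\ne i$
by a fresh independent standard normal. Call the result $\widetilde G_i$,
and generate $(D_i,Y_i)$ from $\widetilde G_i$ and $\zeta(X_i)$. By
\eqref{eq:overlap}, the expectation of $\sum_i\{G(X_i)-\widetilde G_i\}^2$
on the event of distinct labels is at most $2\eta$.

The Bernoulli probabilities are Lipschitz in $G$ and bounded away from zero
and one. Given all the normal variables, the Kullback--Leibler divergence
between the original and modified samples is thus at most a constant times
this sum. By Pinsker's inequality, the modification changes each mixture law
by at most $C\sqrt\eta$ in total variation.

In the modified experiment, $\widetilde G_i=S_i+\delta\zeta(X_i)$. The
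variables $\zeta(X_i)$ are independent of each other and of the Gaussian
vector $(S_i)$. Moreover, $\Var S_i=1-\delta^2$ and
$0\le\Cov(S_i,S_j)\le\Gamma_{ij}$.

\emph{Step 4: the modified mixtures are close.}
In Case B, the observations are independent given $(S_i)$. By
\eqref{eq:caseB}, their conditional laws do not depend on the sign. The two
mixtures coincide.

In Case A, the treatment vector has the same law under both priors. Under
the first prior, the control outcomes are independent fair signs. The chain
rule bounds the divergence of the second mixture from the first by
\[
 \sum_i\E\bigl\{(1-D_i)\,
 \E[Y_i\mid D_1,\ldots,D_n,Y_1,\ldots,Y_{i-1}]^2\bigr\},
\]
computed under the second prior. Let $L_j=S_j+\xi_j$, with new independent
standard normals $\xi_j$. We can generate $D_j$ with success probability
$\frac14+\frac12\ind\{L_j+\delta\zeta(X_j)>0\}$. The observations other than
$i$ are then a function of $L_{-i}=(L_j)_{j\ne i}$ and of randomness
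independent of $(L_{-i},D_i,Y_i)$.

Put $g(s)=\E[(1-e)\mu\mid S=s]$. Jensen's inequality and
$\PP(D_i=0\mid L_{-i})\ge1/4$ bound the $i$th term by
$4\E\{\E[g(S_i)\mid L_{-i}]^2\}$. We have $\E g(S_i)=0$. We also have
$|g|\le C\delta$, because $\Phi$ is Lipschitz and $\beta\le\delta$. The
covariance of $L_{-i}$ dominates the identity, so the squared multiple
correlation of $S_i$ with $L_{-i}$ is at most $2\sum_{j\ne i}\Gamma_{ij}^2$.
By Gebelein's inequality and \eqref{eq:overlap}, the divergence averaged
over the covariates is at most
\[
 C\delta^2\sum_{i\ne j}\E\Gamma_{ij}\le C\eta .
\]

In both cases, the original mixtures are thus within $C\sqrt\eta$ in total
variation. An estimator with error below half the separation in Step 2
identifies the prior. Its probability of failing, averaged over the two
priors, is therefore at least $1/2-C\sqrt\eta$. This exceeds $1/4$ for small
$\eta$.
\end{proof}

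\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Partition both index spaces into cubes of side $h$. Let the label be the
cube containing the index of dimension $\underline m$. For each cube of the
other index, list all labels that occur in its preimage. By (G2) and the
Lipschitz property, there are at most $N=\lceil C_1h^{-r}\rceil$ of them,
for some $C_1\ge2$. Pad each list to size $N$ with extra labels used by no
other cube.

By (G2), cubes of the two indices have probabilities at most
$Ch^{\underline m}$ and $Ch^{\overline m}$. The preimage of a label meets at
most $Ch^{\underline m-p}$ cubes of the other index. Hence every label $j$,
including the extra ones, satisfies
\[
 \PP\{\ell(X)=j\}\le Ch^{\underline m},\qquad
 \PP\{j\in\cL(X)\}\le Ch^{\underline m-r}\le Ch^{\underline m}N .
\]
Take $h^{\underline m}=c/n^2$ with $c$ small, so that \eqref{eq:lists} holds
with $\eta\le\eta_0$. Then $N\asymp n^{2r/(r+k)}$, which is $o(n)$ because
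$k>r$. Lemma~\ref{lem:lists} gives the bound.

(b) The row spaces of the two indices intersect nontrivially. Some nonzero
linear form in $X$ is therefore a function of each index. Partition its
range into finitely many intervals of probability at most $\eta_0/n^2$, and
use them as labels. Let each list consist of the label and one extra label
of its own. Apply Lemma~\ref{lem:lists} with $N=2$.
\end{proof}

\subsection{Budget identities}

\begin{proof}[Proof of Proposition~\ref{prop:budget} and
Corollary~\ref{cor:sharp}]
For a period $L\ge1$, consider the operator
\[
 (\mathcal Gg)(R,B)=\int_{[0,1]^{k\times r}}g(Z,B+ZR)\,dZ,
 \qquad R\in[0,1]^r,
\]
on functions that are $L$-periodic in their second argument, with Lebesgue
norms. Fourier series in that argument split $\mathcal G$ into orthogonal
blocks indexed by $\xi\in(2\pi/L)\mathbb Z^k$. Block $\xi$ has kernel
$\exp(\mathrm i\xi'ZR)$ and Hilbert--Schmidt norm one. If $\xi_j\ne0$, apply
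Plancherel's theorem in the $j$th row of $Z$ and Minkowski's inequality in
the other rows. This bounds the operator norm of the block by
$(2\pi/|\xi_j|)^{r/2}$. Keeping the blocks with $\max_j|\xi_j|\le u$, where
$u\ge1$, gives
\[
 \kappa(t;\mathcal G)\le C(u^{-r/2}+tu^{k/2}).
\]
The choice $u=t^{-2/(r+k)}$ yields $\kappa(t;\mathcal G)\le Ct^{r/(r+k)}$.

In the periodic version, $A^*=\mathcal G$ with $L=1$. In the original
version, take $L=r+2$, so that $B+ZR$ never wraps around. The indicator of
$\cX_0$ or $\cX_1$ is a function of $U$ times a function of $V$. By (G1),
the index densities are bounded above, and bounded below on the images of
these cubes. The adjoints of $A_{\ind_{\cX_0}}$ and $A$ are therefore
compositions of $\mathcal G$ with bounded operators, and they obey the same
bound on $\kappa$.

For any $K$, $\nu_j(A)\le\|A-K\|_{\op}+j^{-1/2}\|K\|_2$. Thus
$\nu_j(A)\le\kappa(j^{-1/2};A)\le Cj^{-r/\{2(r+k)\}}$, which proves the claim
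about $\|A\|_s$. With $\widehat q=1$ and the default weight, both
$\widehat\kappa(n^{-1})$ and $\widehat\kappa(n^{-1/2})^2$ are
$O(n^{-r/(r+k)})$. Expansion \eqref{eq:expansion} gives the upper bound.

A lower bound of order $n^{-1/2}$ follows by comparing two laws that differ
only in the constant mean of a binary treated outcome. For $k>r$,
Theorem~\ref{thm:lower}(a) gives the lower bound in the original version.
Its proof uses only (G2) and the fact that an index maps a ball of radius
$h$ into boundedly many cubes. Both facts survive reduction modulo one, so
the proof covers the periodic version too.

For the corollary, use the periodic version with $k=r+1$, and choose $r$ so
that $4+2/r<s$.
\end{proof}

\end{document}
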